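# The Price of Unequal Exponents in Nonconvex Sparse Demixing: Sharp Recovery Thresholds and an Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the limits of the $\ell_{q_1}$–$\ell_{q_2}$ demixing formulation of Wen et al. for two orthonormal bases of $\mathbb R^N$. The problem is assumed to be solved globally, and its weight may be tuned using the true signal. Let $0\le p\le q\le1$ be the two exponents. For randomly oriented bases and every signal with at most a small fraction of nonzeros, we locate the interval of successful weights up to a factor $1\pm\varepsilon$. For $K$-sparse components with Gaussian amplitudes, a transition occurs on the line $3q-2p=2$. When $3q-2p<2$, exact recovery in randomly oriented bases holds up to $K$ proportional to $N$. When $3q-2p>2$, it stops at $K$ of order $N^\alpha$, where $\alpha=(4-p-q)/(2+2q-3p)<1$. For $K\gg N^\alpha$, the relative error is at least a constant times $(K/N)^\gamma$, with an explicit $\gamma$, for every weight and every pair of orthonormal bases. For randomly oriented bases and $K=o(N)$, this order is attained and we determine the leading constant. With two or more independent Gaussian channels, randomly oriented bases and $q<1$, exact recovery again holds at linear sparsity.

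## I. Introduction

We consider the separation of two sparse vectors $\mathbf x_1,\mathbf x_2\in\mathbb R^N$ from

$$\mathbf y=\mathbf A_1\mathbf x_1+\mathbf A_2\mathbf x_2,\tag{1}$$

where $\mathbf A_1,\mathbf A_2$ are known $N\times N$ orthogonal matrices. An example is inpainting, with an inverse DCT matrix and the identity. Wen et al. [1] proposed to give each component its own exponent and solve

$$\min_{\mathbf x_1,\mathbf x_2}\ \mu\|\mathbf x_1\|_{q_1}^{q_1}+\|\mathbf x_2\|_{q_2}^{q_2}\quad\text{subject to}\quad \mathbf A_1\mathbf x_1+\mathbf A_2\mathbf x_2=\mathbf y.\tag{2}$$

They also use two *relaxed forms*, in which the residual is bounded in norm or its squared norm is added to the objective. Their formulation has $q_1,q_2<1$. Their experiments include the value 1, and so do we.

The theory in [1] concerns the convergence of two algorithms to critical points. Recovery is examined numerically, with $\mu$ chosen to minimize the true error. This raises the question of how much (2) could recover with both a perfect solver and a perfect weight.

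When $q_1\ne q_2$, the weight has two conflicting tasks. Small entries are cheaper under the larger exponent, and large entries are cheaper under the smaller one. The weight must stop both kinds of entries from moving to the wrong component. We determine when it can do so and how much accuracy is lost when it cannot.

### A. Connections to Related Work

Deterministic demixing guarantees for $\ell_0$ and $\ell_1$ penalties are given in [2]. Sharp thresholds for convex demixing in randomly oriented bases are given in [3].

For a single exponent, guarantees for $\ell_q$-minimization follow from null space and restricted isometry properties [4]–[6]. In particular, Gribonval and Nielsen [4] showed that lowering the exponent preserves uniform recovery. Thresholds for random matrices are studied in [7], [8]. These results apply the same penalty to all coordinates. By Theorem 1 below, no guarantee based on sparsity alone can hold for (2) when $q_1\neq q_2$. We know of no earlier sharp threshold or error lower bound for this case.

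Our random matrix lemma is a version of the restricted $p$-isometry property of Chartrand and Staneva [5]. It is proved by the usual net argument and is related to Kashin's splitting [9]. The mass of the amplitude distribution near zero is also known to affect the small-noise error of convex bridge estimators [10]. Here it causes an error without any noise.

### B. Contributions

First, we give an obstruction to recovery that holds in every pair of orthonormal bases (Theorem 1). For randomly oriented bases and a small fraction of nonzeros, we sharpen it to a criterion that is necessary and sufficient up to a factor $1\pm\varepsilon$, simultaneously for all signals (Theorem 2).

Second, we analyze the Gaussian model of the synthetic experiment in [1]. We find a critical line in the square of exponents, a sublinear sparsity threshold beyond that line, and the error floor above that threshold (Theorems 3 and 4). For example, take $(q_1,q_2)=(0,1)$ and randomly oriented bases. Exact recovery stops at $K\asymp N^{3/4}$, and for $N^{3/4}\ll K\ll N$ the best relative error is

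$$(1+o_P(1))\,\frac{16}{9\pi}\Big(\frac KN\Big)^{9/2}.$$

Either pair $(0,0)$ or $(1,1)$ recovers the same signals exactly.

Finally, we show that the multichannel formulation of [1] removes the floor for independent Gaussian channels and exponents below 1 (Theorem 5).

All results concern global minimizers. They do not describe the critical points at which a local algorithm may stop.

### C. Outline and Notations

Section II introduces the quantities that govern recovery. Sections III and IV treat arbitrary and Gaussian amplitudes, respectively. Section V treats several channels, and Section VI concludes.

*Notations:* We write $\|\mathbf u\|_s^s=\sum_i|u_i|^s$ with $|0|^0=0$, and $\|\cdot\|$ for the Euclidean norm. The vector $\mathbf u_S$ keeps the entries indexed by $S$. For a standard normal variable $G$, put

$$m_s=\mathbb E|G|^s,\qquad M_s=m_sN^{1-s/2}.$$

The bases are *randomly oriented* if $\mathbf A_2^T\mathbf A_1$ is Haar distributed on the orthogonal group. A signal is *recovered* if it is the unique global minimizer of (2) for the data (1). "With high probability" means with probability tending to one as $N\to\infty$.

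## II. Gain of a Perturbation

Let $p=\min(q_1,q_2)$ and $q=\max(q_1,q_2)$. Denote by $\mathbf x$ the component with exponent $p$ and by $\mathbf z$ the other. After exchanging the labels and inverting $\mu$ if needed, the objective is $\mu\|\mathbf x\|_p^p+\|\mathbf z\|_q^q$.

The feasible points are $(\mathbf x+\mathbf h,\mathbf z-\mathbf U\mathbf h)$, where $\mathbf U=\mathbf A_2^T\mathbf A_1$. Define the *gain*

$$D_s(\mathbf u;\mathbf h)=\|\mathbf u\|_s^s-\|\mathbf u+\mathbf h\|_s^s.$$

The perturbation $\mathbf h$ then changes the objective by

$$E(\mathbf h)=-\mu D_p(\mathbf x;\mathbf h)-D_q(\mathbf z;-\mathbf U\mathbf h).\tag{3}$$

If $S$ is the support of $\mathbf u$ and $0\le s\le1$, subadditivity and Hölder's inequality give

$$-N^{1-s/2}\|\mathbf h\|^s\le-\|\mathbf h\|_s^s\le D_s(\mathbf u;\mathbf h)\le |S|^{1-s/2}\|\mathbf h\|^s-\|\mathbf h_{S^c}\|_s^s.\tag{4}$$

Recovery is governed by the gain of each component measured against the exponent of the *other*:

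$$W_{\mathbf x}=\sup_{\mathbf h\ne0}\frac{D_p(\mathbf x;\mathbf h)}{\|\mathbf h\|^q},\qquad W_{\mathbf z}=\sup_{\mathbf g\ne0}\frac{D_q(\mathbf z;\mathbf g)}{\|\mathbf g\|^p}.\tag{5}$$

In both suprema it suffices to perturb on the support. They can be computed from the scalar function

$$\omega_{s,\lambda}(u)=\max_v\{|u|^s-|u+v|^s-\lambda v^2\},$$

whose maximizer is given by the $\ell_s$ proximity operator.

**Lemma 1.** With sums over the nonzero entries,

$$W_{\mathbf x}\le\Big(\sum_i|x_i|^{-\frac{2(q-p)}{2-q}}\Big)^{1-q/2},\qquad W_{\mathbf z}\le\Big(\sum_i|z_i|^{\frac{2(q-p)}{2-p}}\Big)^{1-p/2}.\tag{6}$$

Moreover, for $0<\theta\le1$ and $c_\theta=(\theta/2)^{-\theta/2}(1-\theta/2)^{\theta/2-1}$,

$$\sup_{\mathbf h\ne0}\frac{D_s(\mathbf u;\mathbf h)}{\|\mathbf h\|^\theta}=\sup_{\lambda>0}\ c_\theta\lambda^{\theta/2}\Big(\sum_i\omega_{s,\lambda}(u_i)\Big)^{1-\theta/2}.\tag{7}$$

*Proof:* Since $(1-t)^s\ge1-t$ on $[0,1)$, for $u\neq0$ and $0\le\theta\le1$ we have

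$$|u|^s-|u+v|^s\le|u|^s\min(1,|v|/|u|)\le|u|^{s-\theta}|v|^\theta.\tag{8}$$

Summing and applying Hölder's inequality gives (6).

For $D,r>0$, the maximum over $\lambda$ of $c_\theta\lambda^{\theta/2}(D-\lambda r^2)_+^{1-\theta/2}$ equals $D/r^\theta$. Substituting this on the left of (7) and exchanging the suprema gives the right side. ∎

## III. Recovery Thresholds for Arbitrary Amplitudes

The first result needs no assumption on the bases beyond orthonormality.

**Theorem 1.** Let $(\hat{\mathbf x},\hat{\mathbf z})$ be a global minimizer of (2) or of either relaxed form, for any data and any parameters.

(a) If both components are nonzero, then $W_{\hat{\mathbf x}}W_{\hat{\mathbf z}}\le N^{2-(p+q)/2}$.

(b) Suppose that $\mathbf x$ has at least $n_1>0$ entries with magnitude in $[a,2a]$, that $\mathbf z$ has at least $n_2>0$ entries with magnitude in $[b,2b]$, and that

$$(b/a)^{q-p}>45\,(N/n_1)^{1-q/2}(N/n_2)^{1-p/2}.\tag{9}$$

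Then $\|\hat{\mathbf x}-\mathbf x\|\ge a\sqrt{n_1}/4$ or $\|\hat{\mathbf z}-\mathbf z\|\ge b\sqrt{n_2}/4$.

*Proof:* See Appendix A.

Thus, if $p<q$, one nonzero in each component can already defeat every weight. For randomly oriented bases, the product in part (a) decides recovery.

**Theorem 2.** Fix $0\le p\le q\le1$ and $\varepsilon\in(0,1)$, and let the bases be randomly oriented. There are $\delta,c>0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN}$, simultaneously for all nonzero $\mathbf x,\mathbf z$ with at most $\delta N$ nonzeros each.

The signal is recovered if

$$\frac{W_{\mathbf z}}{(1-\varepsilon)M_p}<\mu<\frac{(1-\varepsilon)M_q}{W_{\mathbf x}}.\tag{10}$$

It is not a global minimizer if

$$\mu<\frac{W_{\mathbf z}}{(1+\varepsilon)M_p}\quad\text{or}\quad\mu>\frac{(1+\varepsilon)M_q}{W_{\mathbf x}}.\tag{11}$$

*Proof:* See Appendix B.

Hence some weight succeeds when $W_{\mathbf x}W_{\mathbf z}<(1-\varepsilon)^2M_pM_q$, and none succeeds when $W_{\mathbf x}W_{\mathbf z}>(1+\varepsilon)^2M_pM_q$. For components of constant magnitude, (6) is attained by $\mathbf h=-\mathbf x$ and $\mathbf g=-\mathbf z$. This gives the admissible dynamic range.

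**Corollary 1.** On the event of Theorem 2, let $\mathbf x,\mathbf z$ have $K_1,K_2\le\delta N$ nonzeros, and put

$$R=m_pm_q(N/K_1)^{1-q/2}(N/K_2)^{1-p/2}.$$

If $(b/a)^{q-p}<(1-\varepsilon)^2R$, one weight recovers all such signals whose nonzeros satisfy $|x_i|\ge a$ and $|z_i|\le b$. If $(b/a)^{q-p}>(1+\varepsilon)^2R$, no weight recovers any such signal whose nonzeros satisfy $|x_i|=a$ and $|z_i|=b$.

For $p=q$ the amplitudes drop out, and all signals with a sufficiently small fraction of nonzeros are recovered.

## IV. Gaussian Amplitudes: A Critical Line and an Error Floor

In this section each component has $K=K(N)$ nonzeros, which are independent standard normal variables. The supports are arbitrary, and the exponents are fixed. With randomly oriented bases, this is the model of [1, Sec. V-A].

Let $\mathcal E$ be the infimum of $\|\hat{\mathbf x}_1-\mathbf x_1\|/\|\mathbf x_1\|$ over all $\mu>0$ and all global minimizers of (2) with the data (1). Define

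$$\alpha=\frac{4-p-q}{2+2q-3p},\qquad \gamma=\frac{3(4-p-q)}{2(3q-2p-2)},\tag{12}$$

where $\gamma$ is used only when $3q-2p>2$. In that region, $p<1/2$, $3/4\le\alpha<1$ and $\gamma\ge9/2$.

**Theorem 3.** Let $3q-2p>2$, $K\le N$ and $K/N^\alpha\to\infty$. There is $c=c(p,q)>0$ such that, with high probability over the amplitudes, every pair of orthonormal bases has

$$\mathcal E\ge c\,(K/N)^\gamma.$$

On the same event, every global minimizer of either relaxed form, for any data and parameters, has an error of at least $c\sqrt K(K/N)^\gamma$ in one of its components.

*Proof:* See Appendix C.

In particular, when $K$ is any fixed positive fraction of $N$, the error stays bounded away from zero as $N$ grows. To state the matching result, put

$$\nu=\frac{2(1+p)}3,\qquad \sigma=\frac{3(1-p)}{1+p}\left(\frac{2-p}{3\sqrt{2\pi}\,(1-2p)}\right)^{(2-p)/3}.\tag{13}$$

Let $\kappa=m_q$ if $p=0$, and otherwise

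$$\kappa=\sup_{\lambda>0}\ c_p\lambda^{p/2}\big(\mathbb E\,\omega_{q,\lambda}(G)\big)^{1-p/2}.\tag{14}$$

**Theorem 4.** Let the bases be randomly oriented.

(a) If $3q-2p<2$, there is $\delta_0>0$ such that $\mu=1$ recovers the signal with high probability whenever $K\le\delta_0N$.

(b) If $3q-2p\ge2$, $(p,q)\ne(1/2,1)$ and $K=o(N^\alpha)$, some weight recovers the signal with high probability.

(c) If $3q-2p>2$, $K/N^\alpha\to\infty$ and $K=o(N)$, then, in probability,

$$\frac{\mathcal E}{(K/N)^\gamma}\ \longrightarrow\ C_{p,q}:=\left(\frac{\nu\sigma\kappa}{q\,m_pm_q}\right)^{1/(q-\nu)}.\tag{15}$$

*Proof:* See Appendix D.

Theorems 3 and 4 show that randomly oriented bases attain the best threshold exponent and the best order of error among all orthonormal pairs. On the critical line, part (b) applies with $\alpha=1$. Some values of (12) are listed below, and $C_{0,1}=16/(9\pi)$.

| $(p,q)$ | $(0,1)$ | $(0,0.9)$ | $(0,0.8)$ | $(0.3,0.9)$ |
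|---|---|---|---|---|
| $\alpha$ | $3/4$ | $31/38$ | $8/9$ | $28/29$ |
| $\gamma$ | $9/2$ | $93/14$ | $12$ | $42$ |

Since $\gamma$ is large, the floor is small when $K/N$ is small. It can lie well below the success tolerance $10^{-2}$ used in [1]. Errors comparable to a whole component arise for the more widely separated amplitudes of Theorem 1(b).

## V. Multichannel Joint Recovery

The multichannel formulation in [1] replaces the components by $N\times L$ matrices and applies the exponents to the Euclidean norms of their rows. We consider its equality-constrained form. Small rows are much rarer than small scalars, and this moves the critical line.

**Theorem 5.** Fix $L\ge1$ and $0\le p\le q\le1$ with

$$2(q-p)<L(2-q).\tag{16}$$

Let the bases be randomly oriented, and let each component have $K$ nonzero rows drawn independently from $\mathcal N(0,\mathbf I_L)$. There is $\delta_0>0$ such that $\mu=1$ recovers both components with high probability whenever $K\le\delta_0N$.

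*Proof:* See Appendix E.

For $L=1$, (16) is $3q-2p<2$. For $L=2$ it excludes only $(p,q)=(0,1)$, and for $L\ge3$ it always holds.

## VI. Conclusions

Unequal exponents impose a limit on demixing that neither global optimization nor tuning can remove. In randomly oriented bases, at a small fraction of nonzeros, this limit is described by the product $W_{\mathbf x}W_{\mathbf z}$. For scalar Gaussian amplitudes with $3q-2p>2$, it reduces the recoverable sparsity from order $N$ to order $N^\alpha$ and leaves an error floor beyond that point. Independent Gaussian channels restore linear sparsity under (16).

We have not determined the behavior at linear sparsity on the critical line, or the constant in the floor at a fixed ratio $K/N$.

## Appendix A: Proof of Theorem 1

Replacing $(\hat{\mathbf x},\hat{\mathbf z})$ by $(\hat{\mathbf x}+\mathbf h,\hat{\mathbf z}-\mathbf U\mathbf h)$ does not change the residual. Hence, in all three formulations, the quantity (3) evaluated at the minimizer is nonnegative. By the left side of (4), for all $\mathbf h,\mathbf g\ne0$,

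$$\mu D_p(\hat{\mathbf x};\mathbf h)\le N^{1-q/2}\|\mathbf h\|^q,\qquad D_q(\hat{\mathbf z};\mathbf g)\le\mu N^{1-p/2}\|\mathbf g\|^p.$$

Taking suprema and multiplying proves (a).

Suppose that both conclusions of (b) fail. Fewer than $n_1/4$ entries of $\hat{\mathbf x}-\mathbf x$ exceed $a/2$ in magnitude. Thus $n\ge3n_1/4$ entries of $\hat{\mathbf x}$ have magnitude in $[a/2,5a/2]$. Setting them to zero gives

$$W_{\hat{\mathbf x}}\ge\frac{n(a/2)^p}{(5a\sqrt n/2)^q}\ge\frac3{20}\,n_1^{1-q/2}a^{p-q}.$$

In the same way, $W_{\hat{\mathbf z}}\ge\frac3{20}n_2^{1-p/2}b^{q-p}$. Since $45(3/20)^2>1$, (9) contradicts (a). ∎

## Appendix B: Proof of Theorem 2

We begin with two lemmas.

**Lemma 2.** Fix $s,s'\in[0,1]$ and $\varepsilon\in(0,1)$, and let $\mathbf U$ be Haar distributed. There are $\delta,c>0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN}$, for all unit vectors $\mathbf h$ and all sets $S,T$ of size at most $\delta N$.

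(i) If $\mathbf h$ is supported on $S$, then $\|\mathbf U\mathbf h\|_{s'}^{s'}\le(1+\varepsilon)M_{s'}$.

(ii) If $\|\mathbf h_{S^c}\|_s^s\le(\delta N)^{1-s/2}$, then

$$\|(\mathbf U\mathbf h)_{T^c}\|_{s'}^{s'}\ge(1-\varepsilon)M_{s'}+(\delta N)^{1-s'/2}.$$

Both statements remain true when $\delta$ is decreased.

**Lemma 3.** Suppose that Lemma 2 holds for $\mathbf U$ with $(s,s')=(p,q)$ and for $\mathbf U^T$ with $(s,s')=(q,p)$. Let $\mathbf x,\mathbf z$ have at most $\delta N$ nonzeros each. For $\mathbf h\ne0$, put $\mathbf g=-\mathbf U\mathbf h$ and $r=\|\mathbf h\|$. Then

$$E(\mathbf h)\le-\mu D_p(\mathbf x;\mathbf h)+(1+\varepsilon)M_qr^q\quad\text{if }\operatorname{supp}\mathbf h\subseteq\operatorname{supp}\mathbf x,\tag{17}$$

$$E(\mathbf h)\le-D_q(\mathbf z;\mathbf g)+(1+\varepsilon)\mu M_pr^p\quad\text{if }\operatorname{supp}\mathbf g\subseteq\operatorname{supp}\mathbf z.\tag{18}$$

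Moreover, every $\mathbf h\neq0$ with $E(\mathbf h)\le0$ satisfies at least one of

$$E(\mathbf h)\ge-\mu D_p(\mathbf x;\mathbf h)+(1-\varepsilon)M_qr^q,\tag{19}$$

$$E(\mathbf h)\ge-D_q(\mathbf z;\mathbf g)+(1-\varepsilon)\mu M_pr^p.\tag{20}$$

**Proof of Lemma 2:** For a Lipschitz function $\psi$, define

$$F_\psi(\mathbf u)=\frac1N\sum_i\psi(\sqrt N u_i).$$

This function has at most the Lipschitz constant of $\psi$. For a fixed unit vector $\mathbf h$, the vector $\mathbf U\mathbf h$ is uniform on the sphere, and $\mathbb EF_\psi(\mathbf U\mathbf h)\to\mathbb E\psi(G)$. By concentration on the sphere [11, Ch. 5], a deviation of size $\eta$ from the mean has probability at most $2e^{-c_\psi\eta^2N}$.

The unit vectors with at most $\theta N$ nonzeros have a $\theta$-net of size at most $(3e/\theta^2)^{\theta N}$. Given $\eta>0$, take $\theta$ small and apply a union bound. Outside an event of exponentially small probability, we obtain

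$$|F_\psi(\mathbf U\mathbf h)-\mathbb E\psi(G)|\le2\eta\tag{21}$$

for every unit $\mathbf h$ within distance $\theta$ of such a sparse unit vector.

For (i), use the majorant $\psi(u)=\max(|u|,1/\Lambda)^{s'}$ of $|u|^{s'}$. For (ii), use the minorant $\psi(u)=\min(|u|^{s'},\Lambda|u|,\Lambda)$. Both are Lipschitz, and their Gaussian means tend to $m_{s'}$ as $\Lambda\to\infty$. Choose $\Lambda$ large, then $\eta$ small, then $\theta$, and finally $\delta\le\theta/4$. Statement (i) follows from (21).

In (ii), retain the entries of $\mathbf h$ on $S$ and the $n=\lceil\theta N/2\rceil$ largest remaining entries. If $s=0$, nothing is discarded. If $s>0$, the discarded part has norm at most

$$n^{1/2-1/s}\|\mathbf h_{S^c}\|_s\le(2\delta/\theta)^{1/s-1/2}$$

by Stechkin's inequality [12, Prop. 2.3]. This is at most $\theta/2$ for small $\delta$, so (21) applies. Since $\psi\le\Lambda$,

$$\|(\mathbf U\mathbf h)_{T^c}\|_{s'}^{s'}\ge N^{1-s'/2}\big(\mathbb E\psi(G)-2\eta-\delta\Lambda\big).$$

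Together with $\delta^{1-s'/2}\le\sqrt\delta$, this gives (ii) for small $\delta$. ∎

**Proof of Lemma 3:** Inequalities (17) and (18) follow from (3), (4) and Lemma 2(i).

If $E(\mathbf h)\le0$, then $D_p(\mathbf x;\mathbf h)\ge0$ or $D_q(\mathbf z;\mathbf g)\ge0$. In the first case, (4) shows that $\mathbf h/r$ satisfies the hypothesis of Lemma 2(ii) with $S=\operatorname{supp}\mathbf x$. Take $T=\operatorname{supp}\mathbf z$ and apply (4) again. This gives $D_q(\mathbf z;\mathbf g)\le-(1-\varepsilon)M_qr^q$, which is (19). The second case gives (20) in the same way, using $\mathbf U^T$. ∎

**Proof of Theorem 2:** Under (10), the right sides of (19) and (20) are positive for every $\mathbf h\ne0$. Hence no such $\mathbf h$ has $E(\mathbf h)\le0$.

Under (11), choose a perturbation on the relevant support that nearly attains its supremum in (5). Then (17) or (18) gives $E(\mathbf h)<0$. ∎

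## Appendix C: Proof of Theorem 3

Put $d=K/N$ and $\tau=c_1d^{2\gamma/3}$, with a constant $c_1\in(0,1]$. By (12), the condition $K/N^\alpha\to\infty$ is equivalent to $K\tau\to\infty$.

For $0<\tau\le1$ we have $\mathbb P(\tau\le|G|\le2\tau)>\tau/10$. Thus, with high probability, the counting assumptions of Theorem 1(b) hold with

$$a=\tau,\qquad b=1,\qquad n_1=K\tau/12,\qquad n_2=K/12.$$

Condition (9) follows from

$$\tau^{-(3q-2p-2)/2}>45\cdot144\,d^{-(4-p-q)/2}.$$

The powers of $d$ on the two sides agree, so this holds for a sufficiently small $c_1=c_1(p,q)$. Consequently, one component has error at least $\sqrt{K\tau^3/12}/4$, which is a constant times $\sqrt K d^\gamma$.

For (2) with the data (1), the two errors have equal norms. Since $\|\mathbf x_1\|\le2\sqrt K$ with high probability, the bound on $\mathcal E$ follows. ∎

## Appendix D: Proof of Theorem 4

Part (a) is the case $L=1$ of Theorem 5, whose proof does not use this appendix. For (b) and (c) we need three lemmas on Gaussian vectors.

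**Lemma 4.** If $p<1/2$ and $3q-2p\ge2$, then $W_{\mathbf x}=O_P(K^{q-p})$.

**Lemma 5.** If $p<q$ and $K\to\infty$, then $W_{\mathbf z}/K^{1-p/2}\to\kappa\in(0,\infty)$ in probability.

**Lemma 6.** Let $p<1/2$, $t_0\to0$ and $Kt_0^{2/3}\to\infty$.

(i) For each $\varepsilon>0$, with high probability all $\mathbf h$ satisfy

$$D_p(\mathbf x;\mathbf h)\le(1+\varepsilon)K\sigma\max\big(\|\mathbf h\|/\sqrt K,\ t_0\big)^\nu.$$

(ii) There is $\mathbf h$ supported on $\operatorname{supp}\mathbf x$ with

$$\|\mathbf h\|=(1+o_P(1))\sqrt K\,t_0,\qquad D_p(\mathbf x;\mathbf h)=(1+o_P(1))K\sigma t_0^\nu.$$

In the proofs we write $\omega=\omega_{p,1}$. Rescaling gives

$$\omega_{p,\tau^{p-2}}(u)=\tau^p\omega(u/\tau),\tag{22}$$

which is nondecreasing in $\tau$. The inequality $|v|^p-v^2\le1$, together with (8) for $\theta=1$, gives

$$0\le\omega(u)\le\min(1,|u|^{2p-2}).\tag{23}$$

**Proof of Lemma 4:** Daniels' theorem [13] states that $K$ independent uniform variables on $[0,1]$ have $j$th smallest value at least $\eta j/K$ for all $j$, with probability $1-\eta$. Since $\mathbb P(|G|\le t)\le t$, the same bounds hold for the nonzero magnitudes of $\mathbf x$ with at least this probability.

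On that event, (23) and $2-2p>1$ imply

$$\sum_i\omega(x_i/\tau)\le C_\eta\min\big(K\tau,(K\tau)^{2-2p}\big)\qquad\text{for all }\tau>0.$$

Use (7) and (22), and set $w=K\tau$. Then

$$W_{\mathbf x}\le C'_\eta K^{q-p}\sup_{w>0}\ w^{p-q}\min(w,w^{2-2p})^{1-q/2}.$$

For $w\ge1$ the exponent of $w$ is $1+p-3q/2\le0$. For $w\le1$ it is $(1-q)(2-p)\ge0$. The supremum therefore equals 1. ∎

**Proof of Lemma 5:** For $p=0$ we have $W_{\mathbf z}=\|\mathbf z\|_q^q$, and the law of large numbers applies.

For $p>0$, (7) expresses $W_{\mathbf z}/K^{1-p/2}$ as (14) with the expectation replaced by a sample mean. These means are monotone in $\lambda$, and their limit is continuous. They therefore converge uniformly on compact subsets of $(0,\infty)$.

The bound $\omega_{q,\lambda}(u)\le|u|^q$ makes the expression in (14) small as $\lambda\to0$. The bound $\omega_{q,\lambda}(u)\le C\lambda^{-q/(2-q)}$ makes it $O(\lambda^{(p-q)/(2-q)})$ as $\lambda\to\infty$. Both bounds also apply to the sample version, so the suprema converge to a finite limit. The limit is positive because $\omega_{q,\lambda}(u)\ge|u|^q-\lambda u^2$. ∎

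**Proof of Lemma 6:** Let $v(u)$ be a maximizer in the definition of $\omega(u)$. We use the formula for the $\ell_p$ proximity operator [14], [1, Sec. II]. Put

$$w_0=(1-p)^{1/(2-p)},\qquad u_0=w_0+\tfrac p2w_0^{p-1}.$$

For $0<u<u_0$ we have $u+v(u)=0$. For $u>u_0$ we have $u+v(u)=w$, where $w>w_0$ solves $u=w+\frac p2w^{p-1}$. The function $v$ may be taken odd. Changing variables from $u$ to $w$ gives

$$I_1:=\frac1{\sqrt{2\pi}}\int_{\mathbb R}v(u)^2\,du=\frac{(2-p)w_0^3}{3\sqrt{2\pi}\,(1-2p)},$$

$$I_2:=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\big(|u|^p-|u+v(u)|^p\big)\,du=\frac{3I_1}{1+p}.$$

Both integrands are bounded and are $O(|u|^{2p-2})$ at infinity. We have $(2\pi)^{-1/2}\int\omega=I_2-I_1$ and, by (13), $\sigma=I_2I_1^{-\nu/2}$.

Let $f\ge0$ be bounded and integrable with positive integral. Over the $K$ nonzeros, the sum $\sum_if(x_i/\tau)$ has variance $O(K\tau)$. Its mean is at most $K\tau(2\pi)^{-1/2}\int f$ and is asymptotic to this value as $\tau\to0$.

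Set $\tau_0=(t_0^2/I_1)^{1/3}$, so that $K\tau_0\to\infty$. Chebyshev's inequality proves (ii) with $h_i=\tau_0v(x_i/\tau_0)$.

For (i), apply Chebyshev's inequality to $f=\omega$ at each $\tau_j=(1+\eta)^j\tau_0$, $j\ge0$. The probabilities of exceeding the bound on the mean by a factor $1+\eta$ sum to $O_\eta(1/(K\tau_0))$. Take $\eta$ small and use the monotonicity in (22). With high probability, for all $\tau\ge\tau_0$ and all $\mathbf h$,

$$D_p(\mathbf x;\mathbf h)\le(1+\varepsilon)K(I_2-I_1)\tau^{1+p}+\tau^{p-2}\|\mathbf h\|^2.$$

Choosing $I_1\tau^3=\max(\|\mathbf h\|^2/K,\,t_0^2)$ proves (i). ∎

**Proof of Theorem 4(b):** The assumptions imply $p<1/2$ and $K=o(N)$. By (6) and Markov's inequality, $W_{\mathbf z}=O_P(K^{1-p/2})$. Lemma 4 then gives

$$W_{\mathbf x}W_{\mathbf z}=O_P\big(K^{(2+2q-3p)/2}\big)=o_P\big(N^{(4-p-q)/2}\big).$$

The interval (10) is therefore nonempty with high probability. ∎

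**Proof of Theorem 4(c):** Here $q>\nu>p$. Global minimizers exist because the objective is lower semicontinuous and coercive in $\mathbf h$. Put

$$d=K/N,\qquad \mu_*=\frac\kappa{m_p}d^{1-p/2},\qquad t_*=C_{p,q}d^\gamma,\qquad B=K\mu_*\sigma t_*^\nu.$$

Then $\mu_*\to0$, $t_*\to0$ and $Kt_*^{2/3}\to\infty$. Parametrize the weight and the error by

$$\mu=\xi\mu_*,\qquad \|\mathbf h\|=\sqrt K\,t,\qquad t=u\,t_*.$$

The definition of $C_{p,q}$ and the identity $\gamma(q-\nu)=2-(p+q)/2$ give

$$M_q\|\mathbf h\|^q=B\,\frac\nu q\,u^q,\qquad \mu M_p\|\mathbf h\|^p=K\xi\kappa t^p.$$

Fix a small $\varepsilon>0$. Since $d\to0$, Lemma 3 applies with high probability. Combine it with Lemma 6(i) for $t_0=\varepsilon t_*$. For all $\xi>0$, every $\mathbf h\ne0$ with $E(\mathbf h)\le0$ satisfies one of

$$E(\mathbf h)/B\ge-(1+\varepsilon)\xi\max(u,\varepsilon)^\nu+(1-\varepsilon)\frac\nu qu^q,\tag{24}$$

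$$D_q(\mathbf z;-\mathbf U\mathbf h)\ge(1-\varepsilon)K\xi\kappa t^p.\tag{25}$$

Also, for each fixed $u_1>0$, (17) and Lemma 6(ii) give with high probability a perturbation $\mathbf h_1$ such that, for all $\xi>0$,

$$E(\mathbf h_1)/B\le-(1-\varepsilon)\xi u_1^\nu+(1+2\varepsilon)\frac\nu qu_1^q.\tag{26}$$

The function $f_\xi(u)=-\xi u^\nu+(\nu/q)u^q$ has the unique minimizer $u_\xi=\xi^{1/(q-\nu)}$ on $[0,\infty)$, and its minimum is negative.

*Upper bound.* Fix $\xi>1$. For small $\varepsilon$, Lemma 5 excludes (25). Taking $u_1=u_\xi$ in (26) shows that every global minimizer has $E(\mathbf h)<0$. It therefore satisfies (24), and its value is at most the right side of (26).

Because $q>\nu$, these two inequalities confine $u$ to a neighborhood of $u_\xi$ that shrinks as $\varepsilon\to0$. Thus $u\to u_\xi$ in probability. Letting $\xi\downarrow1$ proves the upper bound.

*Lower bound.* Fix $\bar u<1$, and choose $\xi_0<1$ with $u_1:=u_{\xi_0}>\bar u$. Take $\varepsilon$ small in terms of these constants. We show that, with high probability, no $\xi$ has a global minimizer with $u\le\bar u$. Suppose that one does.

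First let $\xi\ge\xi_0$. By (26), this minimizer has $E(\mathbf h)<0$. By (4), $D_q(\mathbf z;-\mathbf U\mathbf h)\le Kt^q$. Since $t\le t_*\to0$ and $q>p$, (25) is impossible. Comparing (24) with (26) gives

$$\xi\big[(1-\varepsilon)u_1^\nu-(1+\varepsilon)\max(u,\varepsilon)^\nu\big]\le\frac\nu q\big[(1+2\varepsilon)u_1^q-(1-\varepsilon)u^q\big].$$

The left bracket is positive, so the inequality also holds with $\xi_0$ in place of $\xi$. It then says that $f_{\xi_0}(u)\le f_{\xi_0}(u_1)+O(\varepsilon^\nu)$. For small $\varepsilon$, this is false throughout $[0,\bar u]$.

Now let $\xi<\xi_0$. By Lemma 5, there is $\mathbf g\neq0$ supported on $\operatorname{supp}\mathbf z$, with $\|\mathbf g\|=\sqrt K\,t'$, such that

$$D_q(\mathbf z;\mathbf g)\ge(1-\varepsilon)K\kappa(t')^p.$$

Since this gain is at most $K(t')^q$, we have $(t')^{q-p}\ge\kappa/2$. By (18), the corresponding perturbation changes the objective by at most

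$$-K\kappa(t')^p\big[1-\varepsilon-(1+\varepsilon)\xi_0\big]\le-c'K,$$

where $c'>0$ is independent of $N$ and $\xi$. On the other hand, (4) shows that every perturbation with $t\le t_*$ has

$$E(\mathbf h)\ge-K(\mu_*+t_*^q)=-o(K).$$

Such a perturbation is not a global minimizer.

Finally, $\|\mathbf x_1\|/\sqrt K\to1$ in probability, and both components have error $\|\mathbf h\|$. This proves (15). ∎

## Appendix E: Proof of Theorem 5

Inequalities (4), (6) and (8) remain valid when magnitudes are replaced by row norms and Euclidean norms by Frobenius norms.

The norm of an $\mathcal N(0,\mathbf I_L)$ vector has a finite moment of order $-s$ whenever $s<L$. By (16), this covers the exponent in the first bound of (6). Add independent rows until each sum in (6) has $\lfloor\delta_0N\rfloor$ terms, and apply the law of large numbers. With high probability,

$$W_{\mathbf X}\le C(\delta_0N)^{1-q/2},\qquad W_{\mathbf Z}\le C(\delta_0N)^{1-p/2},$$

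where $C$ depends only on $p,q,L$.

Apply Lemma 2 with $\varepsilon=1/2$ to $\mathbf U$ and $\mathbf U^T$, as in Lemma 3, and take $\delta_0\le\delta/L$. Suppose that $\mathbf H\ne0$ has $E(\mathbf H)\le0$ at $\mu=1$, and put $r=\|\mathbf H\|_F$. At least one of the two gains in (3) is nonnegative.

Suppose that $D_p(\mathbf X;\mathbf H)\ge0$. Choose a column $\mathbf h$ of $\mathbf H$ with $\|\mathbf h\|\ge r/\sqrt L$, and let $S$ be the row support of $\mathbf X$. By (4),

$$\|\mathbf h_{S^c}\|_p^p\le K^{1-p/2}r^p\le(LK)^{1-p/2}\|\mathbf h\|^p.$$

Lemma 2(ii) applies to this column. Hence the $q$th powers of the row norms of $\mathbf U\mathbf H$, outside the row support of $\mathbf Z$, sum to at least $M_qr^q/(2\sqrt L)$. Using (4) once more,

$$E(\mathbf H)\ge\Big[\frac{m_q}{2\sqrt L}-(C+1)\delta_0^{1-q/2}\Big]N^{1-q/2}r^q.$$

If instead $D_q(\mathbf Z;-\mathbf U\mathbf H)\ge0$, the same argument with $\mathbf U^T$ and $W_{\mathbf Z}$ gives this inequality with $p$ in place of $q$. For small $\delta_0$ both brackets are positive, which contradicts $E(\mathbf H)\le0$. ∎
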